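# A short existence proof for controls appearing nonlinearly in a scalar elliptic state equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casas and Tröltzsch proved that an optimal control exists for a semilinear elliptic Neumann problem in which the control enters the equation nonlinearly, takes values in a compact interval, and does not occur in the cost. We give a short, self-contained proof. The optimal control is obtained pointwise as the first zero of a continuous function of one real variable. One running minimum shows both that this zero exists and that it is measurable. No selection theorem, weak closedness of convex sets, or Hölder estimate is used. We assume a bounded Lipschitz domain, a coercive operator, a nonlinearity that is nonincreasing in the state, and Carathéodory data with suitable integrable bounds. Differentiability is not needed.

**Key words.** optimal control, semilinear elliptic equation, existence of solutions

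**AMS subject classifications.** 49J20, 35J61

## 1. Introduction

We consider the optimal control problem

$$
\text{(P)}\qquad \min_{u\in\mathcal U_{ad}} J(u)=\int_\Omega L(x,y_u(x))\,dx,
$$

where the state $y_u\in H^1(\Omega)\cap L^\infty(\Omega)$ solves

$$
Ay=f(x,y,u)\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma=\partial\Omega. \tag{1.1}
$$

Here $Ay=-\sum_{i,j=1}^n\partial_{x_j}(a_{ij}\partial_{x_i}y)+a_0y$, the symbol $\partial_{n_A}$ denotes the conormal derivative, and

$$
\mathcal U_{ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\ \text{a.e.}\},\qquad -\infty<\alpha\le\beta<\infty .
$$

**Main difficulty.** Since $f$ is nonlinear in $u$, the weak limit of a minimizing sequence need not be optimal. The states converge along a subsequence, but a control that generates their limit still has to be found.

**Main result.** We give a new proof of the existence theorem of Casas and Tröltzsch [3, 4]: problem (P) has a solution (Theorem 3.2). We work under assumptions (A1)–(A3) of Section 2, which require coercivity of $A$, monotonicity of $f$ in $y$, and continuity and integrable bounds for $f$ and $L$. These are weaker than the $C^2$ assumptions of the original theorem. The optimality conditions and the numerical analysis of [3, 4] are not our subject.

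**Earlier work.** For ordinary differential equations, existence proofs of this type go back to Filippov [7]; see also Cesari [6]. For elliptic equations, Papageorgiou [11] uses measurable selections and Lou [10] uses relaxed controls. The closest proof, and the simplest earlier one known to us, is that of Casas and Tröltzsch. It has three ingredients:

1. A Hölder estimate up to the boundary gives uniform convergence of the states to some $\bar y$.
2. The selections of the multifunction $x\mapsto f(x,\bar y(x),[\alpha,\beta])$ form a closed convex set, which is weakly closed by Mazur's theorem.
3. Filippov's lemma turns a selection into a measurable control.

Kenne, Mophou, and Warma [9] follow a similar route for a fractional equation with a control-dependent cost.

We keep the idea from [3, 4] of taking a weak limit of the right-hand sides. The first ingredient is dropped, because convergence almost everywhere suffices. The other two are replaced together by Lemma 3.1, whose proof takes a few lines.

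The devices in that lemma are classical. The choice of the smallest solution comes from Filippov's own proof of his lemma. Countable infima are a standard way to check measurability [5], and integration over the set where an inequality fails is a standard way to handle weak limits. The simplification lies in a change of sign that reduces the inclusion to a single inequality. After this, one function settles both solvability and measurability.

Section 2 treats the state equation. This material is standard, and we prove it so that nothing is imported from [3, 4]. Section 3 contains the existence proof.

## 2. Assumptions and well-posedness of the state equation

A Carathéodory function is measurable in $x$ and, for a.a. $x$, jointly continuous in the remaining variables. We assume the following throughout.

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain, and $a_{ij},a_0\in L^\infty(\Omega)$. The form

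$$
a(y,v)=\int_\Omega\Big(\sum_{i,j=1}^n a_{ij}\,\partial_{x_i}y\,\partial_{x_j}v+a_0\,y\,v\Big)dx
$$

satisfies $a(v,v)\ge\lambda\|v\|_{H^1(\Omega)}^2$ for some $\lambda>0$ and all $v\in H^1(\Omega)$.

**(A2)** $f:\Omega\times\mathbb R\times[\alpha,\beta]\to\mathbb R$ is a Carathéodory function, nonincreasing in $y$. There is $p\in(n/2,\infty)$ such that, for every $M>0$, some $\phi_M\in L^p(\Omega)$ satisfies

$$
|f(x,y,s)|\le\phi_M(x)\qquad\text{for a.a. }x\text{ and all }|y|\le M,\ s\in[\alpha,\beta].
$$

**(A3)** $L:\Omega\times\mathbb R\to\mathbb R$ is a Carathéodory function. For every $M>0$, some $\psi_M\in L^1(\Omega)$ satisfies $|L(x,y)|\le\psi_M(x)$ for a.a. $x$ and all $|y|\le M$.

These assumptions cover the setting of Casas and Tröltzsch. Coercivity is used there too, and it holds if $A$ is uniformly elliptic, $a_0\ge0$, and $a_0\not\equiv0$. Their data are of class $C^2$, with $\partial_yf\le0$, $f(\cdot,0,0)\in L^p(\Omega)$, and $L(\cdot,0)\in L^1(\Omega)$. Of their bounds on the derivatives we need only the following: on bounded sets of $(y,u)$, the first derivatives of $f$ and $L$ are dominated by functions in $L^p(\Omega)$ and $L^1(\Omega)$, respectively, for instance by constants. The mean value theorem then gives (A2) and (A3).

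Besides basic measure theory and weak compactness in reflexive spaces, we use two textbook results.

- **Sobolev and Rellich** [1, Theorems 4.12 and 6.3]. The embedding $H^1(\Omega)\subset L^q(\Omega)$ is continuous for all finite $q\geq 1$ with $1/q\ge1/2-1/n$. It is compact for $q=2$.
- **Minty and Browder** [2, Theorem 5.16]. Let $V$ be a real Hilbert space. If $T:V\to V^*$ is continuous and $\langle Ty-Tz,y-z\rangle\ge\lambda\|y-z\|_V^2$ for some $\lambda>0$ and all $y,z\in V$, then $T$ is bijective.

Since $p>n/2$, we can fix a Sobolev exponent $q$ with $1/p+2/q<1$. In particular, $L^p(\Omega)$ embeds continuously in $H^1(\Omega)^*$. A solution of (1.1) is a function $y\in H^1(\Omega)\cap L^\infty(\Omega)$ such that

$$
a(y,v)=\int_\Omega f(x,y,u)\,v\,dx\qquad\forall v\in H^1(\Omega). \tag{2.1}
$$

**Theorem 2.1.** *Under (A1) and (A2), equation (1.1) has a unique solution $y_u$ for every $u\in\mathcal U_{ad}$. There is a constant $R$, independent of $u$, such that*

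$$
|y_u|\le R\ \text{ a.e.},\qquad \lambda\|y_u\|_{H^1(\Omega)}^2\le R\,\|\phi_R\|_{L^1(\Omega)}. \tag{2.2}
$$

*Proof.* Uniqueness follows by testing the difference of two equations with the difference of their solutions. For existence, let $M>0$ and set

$$
f_M(x,y)=f\big(x,\max\{-M,\min\{y,M\}\},u(x)\big).
$$

The map $y\mapsto a(y,\cdot)-f_M(\cdot,y)$ from $H^1(\Omega)$ to its dual is continuous by dominated convergence in $L^p(\Omega)$. It is strongly monotone by (A1) and (A2), so it has a zero $y$. It suffices to prove $|y|\le R$ with $R$ independent of $M$ and $u$. Indeed, the choice $M=R$ then yields a solution of (2.1), and the test function $v=y$ gives the second bound in (2.2).

We use Stampacchia's truncation method [12] in the form of a differential inequality, as in [8]. For $t\ge1$, put

$$
v_t=(y-t)^+,\qquad \mu(t)=|\{y>t\}|,\qquad \rho(t)=\int_\Omega v_t\,dx=\int_t^\infty\mu(\sigma)\,d\sigma .
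$$

On $\{y>t\}$ we have $f_M(x,y)\le f(x,0,u)\le\phi_1$. Moreover, $a(y,v_t)=a(v_t,v_t)+t\int_\Omega a_0v_t\,dx$. Testing with $v_t$ therefore gives

$$
\lambda\|v_t\|_{H^1}^2\le t\int_\Omega(\phi_1+|a_0|)\,v_t\,dx\le t\,\big\|\phi_1+|a_0|\big\|_{L^p}\|v_t\|_{L^q}\,\mu(t)^{1-1/p-1/q}.
$$

By the inequalities of Hölder and Sobolev,

$$
\rho(t)\le\|v_t\|_{L^q}\,\mu(t)^{1-1/q}\le C\,t\,\mu(t)^r,\qquad r=2-\tfrac1p-\tfrac2q>1,
$$

where $C>0$ is independent of $t$, $M$, and $u$.

Let $\theta=1-1/r$, and suppose that $\rho(\tau)>0$ for some $\tau>1$. On $[1,\tau]$ the function $\rho$ is positive and Lipschitz, with $\rho'=-\mu$ a.e. Hence $-(\rho^\theta)'\ge\theta(Ct)^{-1/r}$ a.e. there. Integrating and using $\rho(1)\le C|\Omega|^r$, we obtain

$$
\tau^\theta\le1+C^{1/r}\rho(1)^\theta\le1+C|\Omega|^{r-1}.
$$

Thus $y\le R:=(1+C|\Omega|^{r-1})^{1/\theta}$ a.e. The same argument applies to $-y$, because $-f_M(x,y)\le\phi_1$ on $\{y<-t\}$. ∎

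## 3. Existence of an optimal control

### 3.1. A simple example

Consider the equation $-\Delta y+y=u^2$ with $0\le u\le1$, and let $L=(y-\frac12)^2$. Let $u_k$ be the characteristic function of $\{x\in\Omega:\sin(kx_1)>0\}$. Then $u_k^2=u_k\rightharpoonup\frac12$ in $L^2(\Omega)$, so $y_{u_k}\to\frac12$ in $L^2(\Omega)$ and $J(u_k)\to0$.

The only optimal control is $\bar u\equiv1/\sqrt2$. It is neither the weak limit nor a pointwise cluster value of $\{u_k\}$. It is the zero in $[0,1]$ of $h(s)=s^2-\frac12$, a function for which $h(u_k)\rightharpoonup0$. The next lemma shows that such a zero always exists.

### 3.2. A lemma on the first zero

**Lemma 3.1.** *Let $h:\Omega\times[\alpha,\beta]\to\mathbb R$ be a Carathéodory function. Suppose that $h(\cdot,u_k)\rightharpoonup0$ in $L^1(\Omega)$ for some sequence $\{u_k\}\subset\mathcal U_{ad}$. Then there is $\bar u\in\mathcal U_{ad}$ with $h(x,\bar u(x))=0$ for a.a. $x\in\Omega$.*

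*Proof.* We discard the null set on which $h(x,\cdot)$ is not continuous. Replacing $h(x,\cdot)$ by $-h(x,\cdot)$ on the measurable set $\{x:h(x,\alpha)<0\}$ affects neither the hypothesis nor the conclusion. So we may assume $h(x,\alpha)\ge0$. Define the running minimum

$$
m_t(x)=\min_{\alpha\le s\le t}h(x,s),\qquad t\in[\alpha,\beta].
$$

It is measurable in $x$, since it equals the infimum over a countable dense subset of $[\alpha,t]$. The set $E=\{m_\beta>0\}$ is null, because

$$
0\le\int_E m_\beta\,dx\le\int_E h(x,u_k(x))\,dx\longrightarrow0 .
$$

For $x\notin E$ we can therefore define

$$
\bar u(x)=\min\{s\in[\alpha,\beta]:h(x,s)\le0\}.
$$

Since $h(x,\cdot)$ is continuous and $h(x,\alpha)\ge0$, we have $h(x,\bar u(x))=0$. Finally, $\bar u$ is measurable, because $\{\bar u\le t\}=\{m_t\le0\}$ for every $t\in[\alpha,\beta]$. ∎

### 3.3. The existence theorem

**Theorem 3.2.** *Under (A1)–(A3), problem (P) has a solution.*

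*Proof.* Let $\{u_k\}\subset\mathcal U_{ad}$ be a minimizing sequence, and put $y_k=y_{u_k}$ and $g_k=f(\cdot,y_k,u_k)$.

*Step 1: the limit state.* By (2.2), $\{y_k\}$ is bounded in $H^1(\Omega)$, $|y_k|\le R$, and $|g_k|\le\phi_R$. By weak compactness and Rellich's theorem, a subsequence satisfies

$$
y_k\rightharpoonup\bar y\ \text{ in }H^1(\Omega),\qquad y_k\to\bar y\ \text{ a.e.},\qquad g_k\rightharpoonup\bar g\ \text{ in }L^p(\Omega).
$$

Then $|\bar y|\le R$ a.e., and passing to the limit in (2.1) gives

$$
a(\bar y,v)=\int_\Omega\bar g\,v\,dx\qquad\forall v\in H^1(\Omega). \tag{3.1}
$$

*Step 2: the control.* The Carathéodory function $h(x,s)=f(x,\bar y(x),s)-\bar g(x)$ satisfies

$$
h(\cdot,u_k)=\big[f(\cdot,\bar y,u_k)-f(\cdot,y_k,u_k)\big]+\big[g_k-\bar g\big].
$$

The first bracket tends to zero a.e., because $f(x,\cdot,\cdot)$ is uniformly continuous on $[-R,R]\times[\alpha,\beta]$. Its modulus is at most $2\phi_R$, so it tends to zero in $L^1(\Omega)$. The second bracket tends to zero weakly. Lemma 3.1 now provides $\bar u\in\mathcal U_{ad}$ with $\bar g=f(\cdot,\bar y,\bar u)$. By (3.1) and uniqueness of the state, $\bar y=y_{\bar u}$.

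*Step 3: optimality.* Since $|L(\cdot,y_k)|\le\psi_R$, dominated convergence yields

$$
J(\bar u)=\int_\Omega L(x,\bar y)\,dx=\lim_{k\to\infty}\int_\Omega L(x,y_k)\,dx=\inf\text{(P)}.\qquad∎
$$

**Remark 3.3.** For bounded $h$, Lemma 3.1 is itself a special case of Theorem 3.2. Take $A=-\Delta+1$, $f(x,y,s)=h(x,s)$, and $L=y^2$. If $h(\cdot,u_k)\rightharpoonup0$, then $J(u_k)\to0$. An optimal control $\bar u$ therefore has zero state, so $h(\cdot,\bar u)=0$. Thus any proof of the theorem also establishes this case of the lemma.

**Remark 3.4.** Filippov's lemma is used a second time in [4], to identify limits of finite element states. At that point one has admissible controls $u_k$ with $f(\cdot,\bar y,u_k)\rightharpoonup\bar g$ in $L^2(\Omega)$. Lemma 3.1, applied to the function $h$ of Step 2, supplies the required control there as well.

**Remark 3.5.** The argument uses that the equation is scalar. Lemma 3.1 fails for $h(s)=(\cos s,\sin s)$ on $[0,\pi]$. This function has no zero, although $h(\pi u_k)\rightharpoonup0$ for the sequence $\{u_k\}$ of Section 3.1.

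## References

[1] R. A. Adams and J. J. F. Fournier, *Sobolev Spaces*, 2nd ed., Academic Press, 2003.

[2] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, 2011.

[3] E. Casas and F. Tröltzsch, *On optimal control problems with controls appearing nonlinearly in an elliptic state equation*, SIAM J. Control Optim., 58 (2020), pp. 1961–1983.

[4] E. Casas and F. Tröltzsch, slides with the same title as [3], webinar "Control in Time of Crisis", 11 March 2021.

[5] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, 1977.

[6] L. Cesari, *Optimization: Theory and Applications*, Springer, 1983.

[7] A. F. Filippov, *On certain questions in the theory of optimal control*, J. SIAM Control Ser. A, 1 (1962), pp. 76–84 (Russian original, 1959).

[8] P. Hartman and G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Math., 115 (1966), pp. 271–310.

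[9] C. Kenne, G. Mophou, and M. Warma, *Optimal control of a class of semilinear fractional elliptic equations*, arXiv:2304.13853, 2023.

[10] H. Lou, *Existence of optimal controls for semilinear elliptic equations without Cesari-type conditions*, ANZIAM J., 45 (2003), pp. 115–131.

[11] N. S. Papageorgiou, *An existence theorem for a class of nonlinear elliptic optimal control problems*, Comment. Math. Univ. Carolin., 32 (1991), pp. 273–279.

[12] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier (Grenoble), 15 (1965), pp. 189–257.
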